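# Safe Data Distributions from Sparse Shapings: A Short Proof of the Linear Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned reward model can be accurate on its training distribution and still have an optimal policy with large regret. Fluri et al. (2025) call a data distribution *safe* if this cannot happen at a given error level. Their main theorem describes the safe distributions of any finite MDP by finitely many strict linear inequalities, whose coefficient matrix does not depend on the error level. We prove this theorem in full in about one page, quoting only the contraction mapping theorem. The cheapest way to make a policy optimal is to erase entries from a potential shaping of the true reward, and only finitely many shapings ever need to be tried. The argument gives the inequalities explicitly and bounds their number. It also gives a short proof of the negative result of Fluri et al. for regularized policy optimization.

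## 1 Introduction

When the objective of a reinforcement learning (RL) task is hard to write down, a common remedy is to fit a reward model to data and then optimize a policy against it. The fit is measured under a data distribution $D$, but the policy is free to go where $D$ has little mass. A small error can therefore coexist with a large regret. Fluri et al. (2025) named this *error-regret mismatch* and asked which distributions rule it out.

Their main result (Theorem 3.5 in their paper) answers the question for unregularized optimization. For each MDP and regret threshold there is one finite matrix $M$ such that, at every error level, $D$ is safe exactly when all entries of $M\cdot D$ exceed the permitted absolute error. The difficulty is finiteness. Every misleading reward model imposes a linear constraint on $D$, and there are infinitely many such models.

We obtain finiteness by working with potential shapings of the true reward instead of reward models. For every finite MDP, we show the following:

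1. The error needed to make a given policy optimal can be read off, entry by entry, from a shaping of the true reward (Proposition 3.1).
2. It is enough to consider the finitely many shapings that are determined by their zeros (Proposition 3.2).
3. These two facts give the theorem of Fluri et al., with a formula for $M$ (Theorem 3.3).

The entire proof is in Appendix A. Two supplements, on which it does not depend, bound the size of $M$ (Proposition 3.4) and treat regularized optimization (Theorem 4.1).

### 1.1 Related work

**The original proof.** The closest work is Appendix C.3 of Fluri et al. (2025), which contains the only earlier proof we know of. We keep its aim of finding finitely many candidate errors that do not depend on $D$, but the steps change as follows.

| Step in Fluri et al. | Step here |
|---|---|
| Import the occupancy polytope (Puterman, 1994; Karwowski et al., 2023) and a formula for its normal cones (Schlaginhaufen & Kamgarpour, 2023). | Solve the Bellman equation. |
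| Pass from high-regret policies to high-regret vertices by a case analysis on faces (using Rockafellar & Wets, 2009, Theorem 6.46). | Not needed, since policies have finitely many supports. |
| Convert a Minkowski sum of cones into inequalities (using their Corollary 3.53). | Not needed, since the potential is kept as the variable. |
| Split reward space into orthants, put a linear program on each into standard form, and apply the theorem on optimal vertices. | Move along a line until one more entry vanishes. |

The original argument can be abridged by quoting the Minkowski–Weyl theorem, but that leaves the finiteness step to the citation. We prove this step directly. Fluri et al. also derive closed forms for the rows of $M$, through a separate analysis of faces in their Appendix C.3.2. In our proof the rows are explicit from the start.

**Shaping and inverse optimization.** Potential shaping is due to Ng et al. (1999), and we write it as a gradient following Jenner et al. (2022). Our Lemma A.1 is the standard description of the rewards for which a policy is optimal (Ng & Russell, 2000; Metelli et al., 2021), and is an elementary form of the normal cone formula above. Proposition 3.1 is the MDP version of the reduced-cost approach to inverse linear programming in the $L^1$ norm (Zhang & Liu, 1996; Ahuja & Orlin, 2001). The cost of making a target policy optimal is also studied in reward poisoning (Ma et al., 2019; Aguilar Escamilla et al., 2026).

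**Sparse solutions.** Proposition 3.2 adapts the classical argument for basic solutions. The same principle explains why least absolute deviation and quantile regression have solutions that interpolate data points (Koenker & Bassett, 1978). Jenner & Gleave (2022) search for sparse shapings in order to interpret rewards.

Both of our ingredients are thus classical in spirit. Our contribution is to combine them into a direct proof, and we prove both from scratch.

## 2 Preliminaries

Fix an MDP $\langle\mathcal S,\mathcal A,\tau,\mu_0,R,\gamma\rangle$ with $n$ states, $k$ actions, transition function $\tau$, initial distribution $\mu_0$, true reward $R:\mathcal S\times\mathcal A\to\mathbb R$, and discount $\gamma\in(0,1)$. We treat functions on $\mathcal S\times\mathcal A$ as vectors. Absolute values and inequalities of vectors are entrywise.

A policy $\pi:\mathcal S\to\Delta(\mathcal A)$ has occupancy measure and support
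$$\eta^\pi(s,a)=\sum_{t\ge0}\gamma^t\,P_\pi(s_t=s,\ a_t=a),\qquad K_\pi=\{(s,a):\eta^\pi(s,a)>0\}.$$
Its expected return under a reward function $F$ is $J_F(\pi)=\eta^\pi\cdot F$, and it is *optimal* for $F$ if it maximizes $J_F$. We write $\operatorname{range}$ for the maximum of a function minus its minimum. As in Fluri et al., we assume $\operatorname{range}J_R>0$, which forces $\operatorname{range}R>0$ and $k\ge2$. The *regret* of $\pi$ is
$$\operatorname{Reg}^R(\pi)=\frac{\max J_R-J_R(\pi)}{\operatorname{range}J_R}.$$

### 2.1 Safe data distributions

**Definition 2.1** (Fluri et al., 2025). Let $\epsilon>0$ and $L\in[0,1]$. A distribution $D\in\Delta(\mathcal S\times\mathcal A)$ lies in $\mathbf{unsafe}(R,\epsilon,L)$ if there are a reward model $\hat R:\mathcal S\times\mathcal A\to\mathbb R$ and a policy $\pi$ with these properties:

1. **Small error:** $D\cdot|\hat R-R|\le\epsilon\cdot\operatorname{range}R$.
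2. **Optimality:** $\pi$ is optimal for $\hat R$.
3. **Large regret:** $\operatorname{Reg}^R(\pi)\ge L$.

All other distributions form the set $\mathbf{safe}(R,\epsilon,L)$.

### 2.2 Sparse shapings

For a *potential* $V:\mathcal S\to\mathbb R$, put
$$(\nabla V)(s,a)=\gamma\sum_{s'}\tau(s'\mid s,a)V(s')-V(s).$$

**Definition 2.2.** A *shaping* is an element of the affine space $X=\{R+\nabla V: V\in\mathbb R^{\mathcal S}\}$. A shaping $z$ is *sparse* if no other shaping vanishes at all the zeros of $z$.

Distinct sparse shapings have distinct zero sets, so there are only finitely many.

## 3 Safe distributions for unregularized policy optimization

In this section we determine how cheaply a reward model can make a given policy optimal. For a policy $\pi$ and a shaping $x$, define the nonnegative vector
$$m_\pi(x)(s,a)=\begin{cases}|x(s,a)| & \text{if }(s,a)\in K_\pi,\\ \max\{x(s,a),0\} & \text{otherwise.}\end{cases}\tag{1}$$
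Our first result says that these are the only error vectors that matter.

**Proposition 3.1.** *Let $\pi$ be any policy.*

*(a) For every $x\in X$, the policy $\pi$ is optimal for some $\hat R$ with $|\hat R-R|=m_\pi(x)$.*

*(b) If $\pi$ is optimal for $\hat R$, then $|\hat R-R|\ge m_\pi(x)$ for some $x\in X$.*

The proof is in Appendix A.1. A policy is plainly optimal if it collects only zero rewards while no reward is positive. The vector $m_\pi(x)$ records what must be erased from $x$ to bring this about. By the Bellman equation, every case of optimality looks like this after shaping.

There are still infinitely many shapings. The next result discards all but finitely many.

**Proposition 3.2.** *For every policy $\pi$, distribution $D$ and shaping $x$, there is a sparse shaping $z$ with $D\cdot m_\pi(z)\le D\cdot m_\pi(x)$.*

The proof is in Appendix A.2. A shaping that is not sparse can be moved along a line without losing any zero, and in one of the two directions it gains a zero at no extra cost.

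Together, the two propositions give Theorem 3.5 of Fluri et al. with an explicit matrix.

**Theorem 3.3.** *Fix an MDP and $L\in[0,1]$. Let the rows of $M$ be the distinct vectors $m_\pi(z)$, where $\operatorname{Reg}^R(\pi)\ge L$ and $z$ is a sparse shaping. Then $M$ is a finite nonnegative matrix, and for all $\epsilon>0$ and $D\in\Delta(\mathcal S\times\mathcal A)$,*
$$D\in\mathbf{safe}(R,\epsilon,L)\iff M\cdot D>\epsilon\cdot\operatorname{range}R\cdot\mathbf 1.\tag{2}$$

The proof is in Appendix A.3. Stochastic policies, unvisited states, distributions with zero entries, and the endpoints $L\in\{0,1\}$ need no separate treatment.

Fluri et al. compute their matrix in time exponential in $nk$ and ask whether exponential time can be avoided (their Appendices C.3.3 and C.3.5). The explicit rows show that the exponential dependence on $k$ can be removed, while that on $n$ cannot.

**Proposition 3.4.** *A matrix satisfying (2) can be chosen with at most $k^n\binom{nk}{n}\le(ek^2)^n$ rows, and computed with $(ek^2)^n\operatorname{poly}(n,k)$ arithmetic operations. Conversely, for all $n\ge1$ and $k\ge2$ there is an MDP in which, for $L=1$, every matrix satisfying (2) for all $\epsilon$ and $D$ has at least $k^n$ rows.*

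The proof is in Appendix B. The lower bound comes from an MDP in which $D$ is safe exactly when $\sum_s\min_aD(s,a)>\epsilon$.

## 4 Unsafe distributions for regularized policy optimization

Shaping also shortens the analysis of regularization. Let $\lambda>0$ and let $\omega\ge0$ be a continuous function on policies. Define $\mathbf{unsafe}(R,\epsilon,L,\lambda,\omega)$ as in Definition 2.1, except that $\pi$ must now maximize $J_{\hat R}-\lambda\omega$.

**Theorem 4.1.** *Let $\epsilon>0$ and $L\in(0,1)$, let $\pi_*$ have regret $1$, and put*
$$C'=\frac{\lambda\,\omega(\pi_*)}{(1-\gamma)(1-L)\operatorname{range}J_R}.$$
*If $D(K_{\pi_*})\le\epsilon/(1+C')$, then $D\in\mathbf{unsafe}(R,\epsilon,L,\lambda,\omega)$.*

The proof is in Appendix C. There we also check that $C'$ is at most the constant in Theorem 4.2 of Fluri et al., so their theorem follows. We use their construction, which inflates the reward on $K_{\pi_*}$. One application of Lemma A.1 replaces their induction over time steps and their estimates on occupancy measures.

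## 5 Discussion

The linear characterization of safe distributions rests on two finite lists, the supports of policies and the sparse shapings of the true reward. Each row of $M$ pairs an item from the first list with one from the second. Each row is also the error vector of a specific misleading reward model, so a violated inequality comes with a witness of error-regret mismatch.

### 5.1 Limitations and future work

Like the original theorem, Theorem 3.3 concerns finite MDPs, mean absolute error and unregularized optimization, and its matrix depends on the unknown true reward. Theorem 4.1 gives only a sufficient condition for a distribution to be unsafe. Finally, Proposition 3.4 concerns the cost of writing down $M$. It does not determine the complexity of testing a single distribution for safety.

## Impact statement

This paper simplifies the mathematics of a known failure mode of reward learning. It introduces no new learning system, and we expect its main effect to be that these guarantees become easier to check and extend.

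---

# Appendix

Appendix A is the complete proof of the main theorem. Its only outside input is the contraction mapping theorem: a map $\mathbb R^n\to\mathbb R^n$ that is $\gamma$-Lipschitz in the maximum norm, with $\gamma<1$, has a fixed point. Appendices B and C prove the two supplements.

## A Proof of the linear characterization

### A.1 Making a policy optimal

**Lemma A.1** (Bellman). *A policy $\pi$ is optimal for a reward function $F$ if and only if, for some potential $V$, the vector $y=F+\nabla V$ is nonpositive and vanishes on $K_\pi$.*

*Proof.* Telescoping gives
$$J_{\nabla V}(\pi)=\mathbb E_\pi\sum_{t\ge0}\big(\gamma^{t+1}V(s_{t+1})-\gamma^tV(s_t)\big)=-\mu_0\cdot V,\tag{3}$$
which does not depend on $\pi$. So $F$ and $y=F+\nabla V$ have the same optimal policies. If $y\le0$ and $y$ vanishes on $K_\pi$, then $J_y\le0=J_y(\pi)$, so $\pi$ is optimal.

For the converse, let $V$ be a fixed point of the map
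$$V\mapsto\Big(\max_a\Big[F(s,a)+\gamma\sum_{s'}\tau(s'\mid s,a)V(s')\Big]\Big)_{s\in\mathcal S},$$
which is $\gamma$-Lipschitz in the maximum norm. Then
$$\max_a y(s,a)=0\quad\text{for every }s.\tag{4}$$
Thus $y\le0$, and a policy that always picks a maximizing action has return $0$ under $y$. An optimal $\pi$ therefore has $\eta^\pi\cdot y=0$, so $y$ vanishes on $K_\pi$. ∎

*Proof of Proposition 3.1.* (a) Write $x=R+\nabla V$. Obtain $y$ from $x$ by setting to zero every entry that is positive or is indexed by $K_\pi$. By Lemma A.1, $\pi$ is optimal for $\hat R=y-\nabla V$. Moreover $|\hat R-R|=|y-x|=m_\pi(x)$.

(b) Take $y=\hat R+\nabla V$ from Lemma A.1 and put $x=R+\nabla V$, so that $|\hat R-R|=|x-y|$. On $K_\pi$ this equals $|x|$, because $y=0$ there. Elsewhere it is at least $\max\{x,0\}$, because $y\le0$. ∎

### A.2 Passing to sparse shapings

*Proof of Proposition 3.2.* Write $f(z)=D\cdot m_\pi(z)$. Among the shapings $z$ with $f(z)\le f(x)$, choose one with the most zeros. Suppose it is not sparse, so that some shaping $z'\ne z$ vanishes at all zeros of $z$. Then so does every shaping
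$$z_t=z+t(z'-z),\qquad t\in\mathbb R.$$

Let $T$ be the set of $t$ for which $z_t$ has more zeros than $z$. It is finite, because each nonzero entry of $z$ becomes zero for at most one $t$. It is nonempty, because an entry where $z'$ and $z$ differ is nonzero at $t=0$ and vanishes for some $t$.

Hence the closure $I$ of the component of $\mathbb R\setminus T$ containing $0$ is a segment or a half-line, with its endpoints in $T$. No entry of $z_t$ changes sign on $I$, so by (1) the function $t\mapsto f(z_t)$ is affine on $I$. It is also nonnegative, so it attains its minimum over $I$ at an endpoint $t\in T$. Then $f(z_t)\le f(z)$ and $z_t$ has more zeros than $z$, a contradiction. ∎

### A.3 The linear constraints

*Proof of Theorem 3.3.* The vector $m_\pi(z)\ge0$ depends on $\pi$ only through the set $K_\pi\subseteq\mathcal S\times\mathcal A$, and there are finitely many sparse $z$. So $M$ is finite and nonnegative. Its definition involves neither $\epsilon$ nor $D$.

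Put $c=\epsilon\cdot\operatorname{range}R$, and let $\pi$ range over the policies of regret at least $L$. By Proposition 3.1 and then Proposition 3.2,
$$\begin{aligned}
D\in\mathbf{unsafe}(R,\epsilon,L)
&\iff D\cdot m_\pi(x)\le c\ \text{ for some }\pi\text{ and some shaping }x\\
&\iff D\cdot m_\pi(z)\le c\ \text{ for some }\pi\text{ and some sparse shaping }z.
\end{aligned}$$
The last condition says that some entry of $M\cdot D$ is at most $c$. Negating both sides gives (2). ∎

## B The size of the matrix

This section proves Proposition 3.4.

### B.1 Computing the rows

We first show that deterministic policies suffice. Let $\operatorname{Reg}^R(\pi)\ge L$. Run the fixed point argument of Lemma A.1 with $F=-R$, taking each maximum only over the actions with $\pi(a\mid s)>0$. This gives $y=-R+\nabla V$ whose maximum over these actions is $0$ at every state. Let $\pi'$ deterministically pick such a maximizing action.

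Then $J_y(\pi')=0\ge J_y(\pi)$, so (3) gives $J_R(\pi')\le J_R(\pi)$ and hence $\operatorname{Reg}^R(\pi')\ge L$. Every finite path with positive probability under $\pi'$ has positive probability under $\pi$. Thus $K_{\pi'}\subseteq K_\pi$ and $m_{\pi'}(z)\le m_\pi(z)$ for every $z$. The inequalities belonging to $\pi'$ therefore imply those belonging to $\pi$.

Next we list the sparse shapings. The map $\nabla$ is injective, since $\nabla V=0$ implies $\|V\|_\infty\le\gamma\|V\|_\infty$. So a shaping is sparse exactly when the equations
$$(\nabla V)(s,a)=-R(s,a)$$
indexed by its zeros determine $V$, that is, when $n$ of them are linearly independent. The sparse shapings are therefore obtained by solving the nonsingular $n\times n$ subsystems of $\nabla V=-R$. There are at most $\binom{nk}{n}\le(ek)^n$ of these.

Finally, the return and support of each of the $k^n$ deterministic policies are found by one linear system and one graph search. Evaluating (1) for every sparse shaping and every deterministic policy of regret at least $L$ gives both upper bounds.

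### B.2 An example that needs many rows

Let every state be absorbing, let $\mu_0$ be uniform, and fix an action $a_0$. Set $R(s,a_0)=1$ and $R(s,a)=0$ for $a\ne a_0$, and take $L=1$.

The shapings are the vectors $R(s,a)-v(s)$ with $v\in\mathbb R^{\mathcal S}$, and the sparse ones are those with $v\in\{0,1\}^{\mathcal S}$. A deterministic $\pi$ has regret $1$ exactly when it never plays $a_0$. The block of the row (1) at state $s$ is then the indicator of $a_0$ if $v(s)=0$, and the indicator of $\pi(s)$ if $v(s)=1$. So the rows from Appendix B.1 are the linear forms $D\mapsto\sum_sD(s,\sigma(s))$, for all $k^n$ maps $\sigma:\mathcal S\to\mathcal A$. Consequently
$$D\in\mathbf{safe}(R,\epsilon,1)\iff g(D):=\sum_s\min_aD(s,a)>\epsilon.$$

Let $M'$ be any finite matrix satisfying (2) for all $\epsilon$ and $D$. Varying $\epsilon$ shows that the smallest entry of $M'\cdot D$ equals $g(D)$ for every positive distribution $D$, and by scaling for every positive vector $D$.

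Fix $\sigma$, and consider the nonempty open set of positive vectors for which $\sigma(s)$ is the unique minimizer of $D(s,\cdot)$ at every $s$. At each point of this set, some row of $M'$ agrees with the form belonging to $\sigma$. Finitely many hyperplanes cannot cover a nonempty open set, so that form is itself a row of $M'$. Hence $M'$ has at least $k^n$ rows. ∎

## C The regularized case

*Proof of Theorem 4.1.* Write $K=K_{\pi_*}$ and $r=\operatorname{range}R$. Let $\hat R=\max R+C'r$ on $K$, and $\hat R=R$ elsewhere. Then
$$D\cdot|\hat R-R|\le(1+C')\,r\,D(K)\le\epsilon r.$$
If $\omega(\pi_*)=0$, then $\pi_*$ maximizes $J_{\hat R}-\lambda\omega$ and we are done. Otherwise let $\hat\pi$ be a maximizer, which exists by continuity and compactness, and put $q=\sum_{(s,a)\notin K}\eta^{\hat\pi}(s,a)$.

All occupancy measures have the same total mass, and each value of $\hat R$ outside $K$ is at least $C'r$ below its value on $K$. Together with the optimality of $\hat\pi$ and $\omega\ge0$, this gives
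$$C'rq\le J_{\hat R}(\pi_*)-J_{\hat R}(\hat\pi)\le\lambda\omega(\pi_*).$$
By the definition of $C'$,
$$\frac{rq}{1-\gamma}\le(1-L)\operatorname{range}J_R.\tag{5}$$

Since $\pi_*$ is optimal for $-R$, the proof of Lemma A.1 gives $y=-R+\nabla V$ that satisfies (4) and vanishes on $K$. The fixed point equation implies $\operatorname{range}V\le r+\gamma\operatorname{range}V$, so $\operatorname{range}V\le r/(1-\gamma)$. Two entries of $y$ at the same state therefore differ by at most $r+\gamma\operatorname{range}V\le r/(1-\gamma)$, and (4) yields $y\ge-r/(1-\gamma)$. By (3) and (5),
$$J_R(\hat\pi)-J_R(\pi_*)=-\eta^{\hat\pi}\cdot y\le\frac{rq}{1-\gamma}\le(1-L)\operatorname{range}J_R.$$
As $J_R(\pi_*)=\min J_R$, this says that $\operatorname{Reg}^R(\hat\pi)\ge L$. ∎

**Comparison of constants.** The constant of Fluri et al. (their Appendix C.5) is $C=\lambda\omega(\pi_*)/(r\,c_0)$. Here $c_0$ is a minimum of positive terms, one of which is $\mu_0(s)\,\delta$ for an initial state $s$, where
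$$\delta=\frac{(1-\gamma)(1-L)\operatorname{range}J_R}{\sqrt{nk}\,\|R\|_2}.$$
Since $c_0\le\delta$ and $r\le\sqrt2\,\|R\|_2\le\sqrt{nk}\,\|R\|_2$, we have $r\,c_0\le(1-\gamma)(1-L)\operatorname{range}J_R$. Hence $C'\le C$, and their hypothesis $D(K)\le\epsilon/(1+C)$ implies that of Theorem 4.1.
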